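# How Far Ahead Must One Look to Interpolate with Nearly Minimal $L^\infty$ Acceleration?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A curve is to pass through given points of Euclidean space $\mathbb R^n$ at given times, but only the next $m$ points are visible at any moment. We determine how much $L^\infty$ acceleration this costs, in the worst case over all points and times, as $m\to\infty$. If it is known beforehand that acceleration $1$ suffices, the least excess that can be guaranteed is $\exp(-\Theta(m))$ for $n=1$, but $\exp(-\Theta(m^{2/3}))$ for every $n\ge2$. If no bound is known, the least relative excess is $\Theta(m^{-2})$. All constants are independent of $n$. We also find, for every $m\ge2$, the exact factor by which the minimal acceleration can exceed its largest value on $m+1$ of the points. This extends Favard's constant $2$.

**Key words:** Interpolation, splines, optimal control, singular control, preview, finiteness principle.

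**MSC 2020:** Primary 65D05, 49K15; Secondary 41A15, 41A44, 68W27.

## 1 Introduction

Given $t_0<\dots<t_N$ and $p_0,\dots,p_N\in\mathbb R^n$, let $\alpha$ denote the optimal value of the problem

$$
\text{(P)}\qquad \min\ \operatorname*{ess\,sup}_{t_0\le t\le t_N}\|\ddot z(t)\|\quad\text{subject to}\quad z(t_i)=p_i,\quad i=0,\dots,N,
$$

where $\|\cdot\|$ is the Euclidean norm. The scalar problem goes back to Favard [4]; see also de Boor [1]. Kaya and Noakes [7] treated every $n$ by optimal control. They divided the stages of a solution into singular and nonsingular ones. They also showed that for $n\ge2$ a nonsingular stage need not be quadratic, and gave a closed form for it which contains a logarithm.

All of this presumes that every point is available at the outset. A vehicle, however, usually sees only a few waypoints ahead. The four-point analysis in [7, Theorem 4] shows that the last point sometimes has no effect on the first two stages, and sometimes does affect them. This suggests our question: *how much acceleration is lost if only the next $m$ points can be seen?*

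We have not found this question in the literature. Real-time spline interpolation has been studied under other criteria, for example by Dębski [3] and by Nagahara and Yamamoto [9]. In control theory the typical conclusion is that the influence of distant data decays exponentially. Shin and Zavala [10] prove this for the sensitivity of solutions under regularity assumptions. Liu and Ozay [8] prove it for the invariant sets of a constrained linear system with previewed disturbances, assuming an interior equilibrium. Here every data set that is feasible in hindsight must be handled, including those on the boundary of feasibility. Exponential decay then turns out to be false for $n\ge2$.

A second related subject is the finiteness principle. For $n=1$, Favard showed that $\alpha$ is at most twice the largest optimal value on three consecutive points. The factor $2$ is sharp even if all triples are tested; see Shvartsman [11, Theorem 7.3]. Fefferman and Klartag [6] showed that for $C^2$ functions of two variables the corresponding factor need not approach $1$ as larger subsets are tested.

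Theorem 1 answers our question. As $\varepsilon\to0$, the number of visible points that is necessary and sufficient to guarantee a relative excess of at most $\varepsilon$ has the following order.

| | $n=1$ | $n\ge2$ |
|---|---|---|
| Excess over a known bound for $\alpha$ | $\ln(1/\varepsilon)$ | $(\ln(1/\varepsilon))^{3/2}$ |
| Excess over the unknown $\alpha$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |

The upper bounds in the first row rest on a property of nonsingular extremals. From the initial velocity of any one of them, a slightly larger acceleration reaches every final velocity that could be reached from the whole set of permitted initial velocities. The lower bound for $n\ge2$ comes from the logarithm in the formulas of [7].

In Theorem 2 we obtain the sharp finiteness constant $\gamma_m$ for $m+1$ points, for all $m\ge2$ and all $n$. The first values are $2$, $3/2$ and $8\sqrt2-10$, and $\gamma_m-1\sim\pi^2/m^2$.

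Two classical ideas are used. The growth argument in Proposition 1 is in the spirit of Toupin's proof of Saint-Venant's principle [12]. The averaging in Theorem 2 is akin to IMS localization [2] and to Fefferman's gentle partitions of unity [5].

Section 2 sets up the problem. Section 3 states the results and constructs the methods. Section 4 gives the examples that prove the lower bounds in Theorem 1.

## 2 Formulation as a Control Problem with Preview

Curves belong to $W^{2,\infty}$, and statements about the control $u=\ddot z$ hold almost everywhere. Stage $i$ is the interval $I_i=[t_{i-1},t_i]$, with length $h_i$ and chord slope $d_i=(p_i-p_{i-1})/h_i$. We write $\hat a=a/\|a\|$.

Let $m\ge2$. An *$m$-preview method* assigns an interpolating curve to each data set, in such a way that its restriction to $I_i$ depends only on $i$ and on the list
$$(t_k,p_k),\qquad 0\le k\le\min\{N,\,i-1+m\}.$$
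Memory and computing time are not restricted. We study two quantities.

- $\varepsilon_n(m)$ is the infimum of those $\varepsilon$ for which some $m$-preview method achieves $\|\ddot z\|\le1+\varepsilon$ on all data in $\mathbb R^n$ with $\alpha\le1$.
- $\delta_n(m)$ is the infimum of those $\delta$ for which some $m$-preview method achieves $\|\ddot z\|\le(1+\delta)\alpha$ on all data in $\mathbb R^n$.

In both definitions $N$ and the times $t_i$ are arbitrary.

### 2.1 Adjoint curves

Let $\mathcal L$ be the space of continuous curves in $\mathbb R^n$ that are affine on each stage. Let $\mathcal L_0$ consist of those that vanish at $t_0$ and $t_N$. Up to sign, these play the role of the adjoint variable $\lambda_2$ of [7].

If $\lambda\in\mathcal L$ and $g$ vanishes at all the nodes, integration by parts gives
$$\langle\lambda(t_i),\dot g(t_i)\rangle-\langle\lambda(t_{i-1}),\dot g(t_{i-1})\rangle=\int_{I_i}\langle\lambda,\ddot g\rangle .\tag{1}$$
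For any curve with $z(t_0)=p_0$ and any vectors $\nu,\pi_1,\dots,\pi_N$, Taylor's formula gives
$$\langle\nu,\dot z(t_N)\rangle+\sum_{i=1}^N\langle\pi_i,z(t_i)-p_0\rangle=\langle\lambda(t_0),\dot z(t_0)\rangle+\int\langle\lambda,\ddot z\rangle,\tag{2}$$
where $\lambda(t)=\nu+\sum_i(t_i-t)_+\pi_i$ belongs to $\mathcal L$.

Let $H_j$ be the hat function at $t_j$. A control $u$ is the acceleration of an interpolating curve exactly when
$$\int H_j\,u=d_{j+1}-d_j,\qquad j=1,\dots,N-1.\tag{3}$$
In particular, for $\lambda\in\mathcal L_0$ the number $\int\langle\lambda,\ddot z\rangle$ is the same for all interpolating curves $z$.

Bounds on $\|u\|$ define convex, weak\* compact sets of controls. Their images under finitely many integral functionals are therefore convex and compact, a fact we use without further comment. Applied to (3), it shows that (P) has a solution and gives the standard duality formula
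$$\alpha=\max_{0\ne\lambda\in\mathcal L_0}\ \frac{\int\langle\lambda,\ddot z\rangle}{\int\|\lambda\|}.\tag{4}$$

## 3 Results

**Theorem 1** *There is an absolute constant $m_0$ such that the following hold for all $m\ge m_0$.*

(a) $\quad e^{-4m}\le\varepsilon_1(m)\le e^{-m/1000}$.

(b) $\quad e^{-19m^{2/3}}\le\varepsilon_n(m)\le e^{-m^{2/3}/100}$ *for every $n\ge2$.*

(c) $\quad \dfrac1{4m^2}\le\delta_n(m)\le\dfrac{\pi^2}{m^2}$ *for every $n\ge1$.*

*The lower bounds in* (b) *and* (c) *hold even if only equally spaced times are allowed.*

The upper bounds in (a) and (b) are proved in Section 3.1, and the one in (c) in Section 3.2. The lower bounds are proved in Section 4.

### 3.1 Interpolation when a bound is known

Put $\kappa=1$ if $n=1$, and $\kappa=3/2$ if $n\ge2$. Throughout this section,
$$0<\varepsilon\le\frac1{200},\qquad \Lambda:=66\,(\ln(1/\varepsilon))^{\kappa-1}.$$
We begin with an estimate on a single stage.

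**Lemma 1** *Let $\lambda\not\equiv0$ and $\mu$ be affine on $I=[s_0,s_1]$, and let $0<b\le4$. Let $z$ and $y$ be curves on $I$ with the same end points, such that $\ddot z=b\hat\lambda$ and $\|\ddot y\|\le b$. Put $g=y-z$, and suppose that $\langle\lambda(s_k),\dot g(s_k)\rangle\le0$ for $k=0,1$. Define*
$$M=\int_I\|\mu\|,\qquad A=bM-\int_I\langle\mu,\ddot z\rangle,\qquad B=bM-\int_I\langle\mu,\ddot y\rangle .$$
*Then*
$$\min_{k=0,1}\langle\mu(s_k),\dot g(s_k)\rangle\le\Lambda(A+B)+\frac\varepsilon2M.$$

*Proof.* We may assume $\mu\not\equiv0$. We prove the inequality with $22b\varepsilon^2M$ in place of $\varepsilon M/2$, which is stronger. By scaling, we may then take $I=[0,1]$, $b=1$ and $M=1$. Write $u=\ddot z$ and $w=\ddot y$.

Choose the end $k$ at which $\|\lambda\|$ is larger, and normalize $\|\lambda(k)\|=1$. We claim that
$$\operatorname{dist}\big(\mu(k),\ \{c\lambda(k):c\ge0\}\big)\le11\sqrt A.\tag{5}$$
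In proving (5) we may suppose $k=0$. Since $\mu(0)=\int(4-6t)\mu$, and similarly at $1$, we have $\|\mu\|\le4$ and $\|\dot\mu\|\le8$. Also $\|\lambda\|\le1$ and $\|\dot\lambda\|\le2$.

The exterior product $q=\mu\wedge\lambda$ is a polynomial of degree at most $2$, and
$$\|q\|^2\le\big\|\mu-\|\mu\|u\big\|^2=2\|\mu\|\big(\|\mu\|-\langle\mu,u\rangle\big).$$
Expansion in Legendre polynomials gives $\|q(0)\|^2\le9\int\|q\|^2\le72A$. This bounds the squared length of the component of $\mu(0)$ orthogonal to $\lambda(0)$.

Next let $f=\langle\mu,\lambda\rangle$, so that $|\dot f|\le16$. If $f(0)=-\beta<0$, then $\beta\le4$ and
$$A\ge\int(-\langle\mu,u\rangle)_+\ge\int(-f)_+\ge\beta^2/32 .$$
Since $72+32<11^2$, (5) follows.

We have $\|\dot g(k)\|\le\int\|w-u\|$, because $g(0)=g(1)=0$. Together with (5) and the hypothesis on $\dot g(k)$, this yields
$$\langle\mu(k),\dot g(k)\rangle\le11\sqrt A\int_0^1\|w-u\|.\tag{6}$$

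Let $x$ minimize $\|\mu\|$ on $[0,1]$. Then $\|\mu(t)\|$ is at least $\|\mu(x)\|$ and at least $|t-x|\,\|\dot\mu\|$. Since $1=M\le\|\mu(x)\|+\|\dot\mu\|$, it follows that $\|\mu(t)\|\ge|t-x|/2$.

If $n=1$, then $|\mu||w-u|\le(|\mu|-\mu u)+(|\mu|-\mu w)$, so $\int|t-x||w-u|\le2(A+B)$. Splitting the integral at $|t-x|=\eta$ and optimizing over $\eta>0$ gives
$$\int|w-u|\le\inf_{\eta>0}\Big(4\eta+\frac{2(A+B)}\eta\Big)\le6\sqrt{A+B}.$$
Thus (6) is at most $66(A+B)$.

If $n\ge2$, we use $\|\hat\mu-a\|^2\le2(1-\langle\hat\mu,a\rangle)$, valid for $\|a\|\le1$. Taking $a=u$ and $a=w$ gives $\int|t-x|\,\|w-u\|^2\le8(A+B)$. Split at $|t-x|=\varepsilon$ and apply the Cauchy–Schwarz inequality to the outer part:
$$\int\|w-u\|\le4\varepsilon+4\sqrt{(A+B)\ln(1/\varepsilon)}.\tag{7}$$
Since $44\varepsilon\sqrt A\le22\varepsilon^2+22A$, (6) is at most $\Lambda(A+B)+22\varepsilon^2$. $\square$

#### 3.1.1 Nonsingular extremals

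Consider data with $\ell$ stages and a vector of positive bounds $b=(b_1,\dots,b_\ell)$. An interpolating curve is *$b$-admissible* if $\|\ddot z\|\le b_i$ on each $I_i$. We write $b+\varepsilon$ for $(b_1+\varepsilon,\dots,b_\ell+\varepsilon)$.

For $K\subset\mathbb R^n$, let $R_b(K)$ be the set of final velocities of $b$-admissible curves with initial velocity in $K$. We abbreviate $R_b(\{v\})$ to $R_b(v)$. The set of pairs of initial and final velocities of $b$-admissible curves is convex and compact.

A $b$-admissible curve $z$ with $\dot z(t_0)\in K$ is a *nonsingular extremal for $K$* if some $\lambda\in\mathcal L$, vanishing identically on no stage, satisfies
$$\ddot z=b_i\hat\lambda\ \text{ on each } I_i,\qquad\langle\lambda(t_0),v-\dot z(t_0)\rangle\le0\ \text{ for all }v\in K.\tag{8}$$

**Proposition 1** *Suppose that $\ell\ge800(\ln(1/\varepsilon))^\kappa$ and all $b_i\le4$. If $z$ is a nonsingular extremal for $K$, then $R_b(K)\subset R_{b+\varepsilon}(\dot z(t_0))$.*

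*Proof.* Let $y$ be $b$-admissible with $\dot y(t_0)\in K$, and put $g=y-z$. By (1) and (8), the numbers $\langle\lambda(t_i),\dot g(t_i)\rangle$ are nonincreasing in $i$, and the first is nonpositive. So Lemma 1 applies on every stage, with any $\mu$.

Suppose that $\dot y(t_\ell)\notin R_{b+\varepsilon}(\dot z(t_0))$. Consider all curves that start at $p_0$ with velocity $\dot z(t_0)$ and obey the bounds $b+\varepsilon$, whether or not they interpolate. Their positions at $t_1,\dots,t_\ell$ and their velocities at $t_\ell$ form a convex compact set. This set does not contain $(p_1,\dots,p_\ell,\dot y(t_\ell))$. By strict separation and (2), there is a nonzero $\mu\in\mathcal L$ with
$$\langle\mu(t_0),\dot g(t_0)\rangle+\int\langle\mu,\ddot y\rangle>\sum_i(b_i+\varepsilon)\int_{I_i}\|\mu\|.\tag{9}$$

Normalize $\int\|\mu\|=1$. Let $A_i,B_i\ge0$ be the quantities of Lemma 1 on stage $i$, and put
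$$E_j=\langle\mu(t_j),\dot g(t_j)\rangle,\qquad X_j=\frac\varepsilon2+\sum_{i\le j}A_i,\qquad Y_j=\frac\varepsilon2+\sum_{i>j}B_i .$$
Inequality (9) says that $E_0>X_0+Y_0$, and (1) says that $E_i-E_{i-1}=A_i-B_i$. Hence $E_j>X_j+Y_j$ for every $j$. Since $X$ is nondecreasing and $Y$ is nonincreasing, Lemma 1 gives
$$X_{i-1}+Y_i<\min\{E_{i-1},E_i\}\le\Lambda(A_i+B_i)+\frac\varepsilon2 .$$
The left side is at least $\varepsilon$, so $X_{i-1}+Y_i\le2\Lambda(A_i+B_i)$. Thus $A_i\ge X_{i-1}/(2\Lambda)$ or $B_i\ge Y_i/(2\Lambda)$. In either case
$$\frac{X_i}{Y_i}\ge\Big(1+\frac1{2\Lambda}\Big)\frac{X_{i-1}}{Y_{i-1}} .$$
All $X_j$ and $Y_j$ lie in $[\varepsilon/2,9]$. Therefore $e^{\ell/(3\Lambda)}\le(18/\varepsilon)^2\le\varepsilon^{-4}$. This gives $\ell\le792(\ln(1/\varepsilon))^\kappa$, a contradiction. $\square$

A given $K$ need not have a nonsingular extremal. The next proof shrinks $K$ until one appears.

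**Proposition 2** *Suppose that $\ell\ge800(\ln(1/\varepsilon))^\kappa$ and all $b_i\le3$. Let $K$ be convex and compact, with $R_b(K)\neq\emptyset$. Then there is a single $v\in K$ such that $R_b(K)\subset R_{b+2\varepsilon}(v)$.*

*Proof.* Take a $b$-admissible curve $z^0$ with $v^0:=\dot z^0(t_0)\in K$. For $0\le\tau\le1$ put
$$K_\tau=(1-\tau)v^0+\tau K,\qquad R^\tau=R_{b+\varepsilon}(K_\tau).$$
The sets $R^\tau$ are nonempty, convex, compact and increasing, and $R_b(K)\subset R^1$. By compactness there is a least $\tau^*$ with $R^{\tau^*}=R^1$. If $\tau^*=0$, take $v=v^0$.

Otherwise fix $\tau<\tau^*$. Choose $\nu$ so that $\max_{R^\tau}\langle\nu,\cdot\rangle<\max_{R^1}\langle\nu,\cdot\rangle$. Let $z$ maximize $\langle\nu,\dot z(t_\ell)\rangle$ among the $(b+\varepsilon)$-admissible curves with initial velocity in $K_\tau$.

The curve $z^0$ obeys the bounds $b+\varepsilon$ with room to spare, and the map from controls to $(z(t_1),\dots,z(t_\ell))$ is onto. So the optimal value is a finite concave function of $(p_1,\dots,p_\ell)$ near the given points. It has a supergradient there, which supplies Lagrange multipliers $\pi_i$ for the interpolation conditions.

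By (2), there is then a $\lambda\in\mathcal L$ with $\lambda(t_\ell)=\nu$ such that $(\dot z(t_0),\ddot z)$ maximizes
$$\langle\lambda(t_0),v\rangle+\int\langle\lambda,u\rangle$$
over all $v\in K_\tau$ and all controls $u$ within the bounds $b+\varepsilon$. This is (8) for $K_\tau$ and $b+\varepsilon$, wherever $\lambda\ne0$.

We claim that $\lambda$ vanishes at no node. For every $(b+\varepsilon)$-admissible $y$, (1) shows that $\langle\lambda(t_i),\dot y(t_i)-\dot z(t_i)\rangle$ is nonincreasing in $i$. If $\lambda(t_k)=0$ for some $k$, then $\langle\nu,\dot y(t_\ell)-\dot z(t_\ell)\rangle\le0$ for all such $y$. This contradicts the choice of $\nu$.

Thus $z$ is a nonsingular extremal for $K_\tau$. Proposition 1 gives $R^\tau\subset R_{b+2\varepsilon}(v_\tau)$, where $v_\tau=\dot z(t_0)\in K$.

Let $v$ be a limit point of $v_\tau$ as $\tau\uparrow\tau^*$, and let $w\in R^1=R^{\tau^*}$. By convexity,
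$$(1-\tau/\tau^*)\,\dot z^0(t_\ell)+(\tau/\tau^*)\,w\in R^\tau\subset R_{b+2\varepsilon}(v_\tau).$$
Passing to the limit gives $w\in R_{b+2\varepsilon}(v)$. $\square$

#### 3.1.2 The preview method

Set $\varepsilon=\exp\big(-((m-1)/800)^{1/\kappa}\big)$, with $m$ so large that $\varepsilon\le1/200$ and $m\varepsilon\le1$. Proposition 2 then applies to any $m-1$ consecutive stages. For $i>j$ define
$$b^j_i=1+2\varepsilon\,(j+m-i)_+\le1+2m\varepsilon\le3 .$$
The method chooses velocities $v_j$ at the nodes so as to maintain the following condition.

$(C_j)$ There is a curve through $p_j,\dots,p_N$, with velocity $v_j$ at $t_j$, such that $\|\ddot z\|\le b^j_i$ on $I_i$ for all $i>j$.

All choices below are made by fixed rules from the visible data.

**Algorithm 1**

**Step 0** If $N<m$, output a solution of (P) and stop. Otherwise apply Proposition 2 to stages $1,\dots,m-1$, with all bounds equal to $1$ and with $K$ the closed ball of radius $h_1$ about $d_1$. Call the resulting velocity $v_0$, and set $j=0$.

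**Step 1** If $j+m>N$, all remaining points are visible. Finish with a curve as in $(C_j)$ and stop.

**Step 2** Let $K$ be the set of velocities with which $p_{j+1}$ can be reached from $p_j$, starting with velocity $v_j$, under the bound $b^j_{j+1}$. Apply Proposition 2 to $K$ and to stages $j+2,\dots,j+m$ with the bounds $b_i^j$. Call the result $v_{j+1}$.

**Step 3** Traverse stage $j+1$ from $v_j$ to $v_{j+1}$ within the bound $b^j_{j+1}$. Increase $j$ by one and go to Step 1.

*Proof of the upper bounds in Theorem 1(a) and (b).* Stage $j+1$ uses no point beyond $p_{j+m}$, so Algorithm 1 is an $m$-preview method.

Suppose $\alpha\le1$. A solution of (P) has its initial velocity in the ball of Step 0. By Proposition 2, its first $m-1$ stages can be replaced by a curve that starts with $v_0$, has the same velocity at $t_{m-1}$, and has acceleration at most $1+2\varepsilon$. This proves $(C_0)$.

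Assume $(C_j)$ with $j+m\le N$. The curve in $(C_j)$ has its velocity at $t_{j+1}$ in the set $K$ of Step 2, so Proposition 2 applies. It lets us replace stages $j+2,\dots,j+m$ of that curve by a curve starting with $v_{j+1}$, without changing the velocity at $t_{j+m}$. The bounds on these stages rise to $b^j_i+2\varepsilon=b^{j+1}_i$, and the later stages are unchanged. This proves $(C_{j+1})$.

Hence $\varepsilon_n(m)\le2m\exp\big(-((m-1)/800)^{1/\kappa}\big)$. Since $800^{2/3}<87$, both upper bounds follow for large $m$. $\square$

### 3.2 Interpolation when no bound is known

Call $\phi=(\phi_0,\dots,\phi_m)$ a *weight* if $\phi_k\ge0$, $\phi_0=\phi_m=0$ and $\sum\phi_k=1$. With the convention $0/0=0$, define
$$\Gamma(\phi)=\sum_{k=1}^m\frac{\phi_{k-1}^2+\phi_k^2}{\phi_{k-1}+\phi_k}=1+\sum_{k=1}^m\frac{(\phi_k-\phi_{k-1})^2}{2(\phi_{k-1}+\phi_k)},\qquad\gamma_m=\min_\phi\Gamma(\phi).\tag{10}$$
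The function $\Gamma$ is continuous, convex and invariant under reversal. So it has a *symmetric* minimizer, that is, one with $\phi_k=\phi_{m-k}$. Also define
$$S(a,c)=\int_0^1\|(1-r)a+rc\|\,dr .$$
For real numbers $a,c\ge0$,
$$S(a,-c)=\frac{a^2+c^2}{2(a+c)}=\frac{a+c}2-\frac{ac}{a+c}.\tag{11}$$

**Lemma 2** *For every symmetric weight $\phi$ and all $a,c\in\mathbb R^n$,*
$$\sum_{k=1}^mS(\phi_{k-1}a,\phi_kc)\le\Gamma(\phi)\,S(a,c).$$

*Proof.* The Euclidean norm is a constant multiple of the average of $|\langle\nu,\cdot\rangle|$ over unit vectors $\nu$. So it suffices to treat $n=1$. If $ac\ge0$, the left side equals $S(a,c)$, and $\Gamma\ge1$.

Otherwise we may take $a=x$ and $c=x-1$, with $0<x<1$. Put $\xi=x(1-x)\le1/4$ and
$$G=\sum_k\frac{2\phi_{k-1}\phi_k}{\phi_{k-1}+\phi_k}=2-\Gamma(\phi)\le1 .$$
By (11), $S(a,c)=\tfrac12-\xi$, and the left side of the lemma equals
$$\frac12-\xi\sum_k\frac{\phi_{k-1}\phi_k}{x\phi_{k-1}+(1-x)\phi_k}.$$
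The last sum is convex in $x$. By the symmetry of $\phi$, it is unchanged under $x\mapsto1-x$. It is therefore at least its value $G$ at $x=1/2$. Finally,
$$(2-G)\big(\tfrac12-\xi\big)-\big(\tfrac12-G\xi\big)=(1-G)\big(\tfrac12-2\xi\big)\ge0.\qquad\square$$

**Theorem 2** *Let $m\ge2$ and $n\ge1$. Let $\alpha^{(m)}$ be the largest optimal value of* (P) *over sets of at most $m+1$ consecutive data points.*

(a) *There is an $m$-preview method that achieves $\|\ddot z\|\le\gamma_m\alpha^{(m)}$ on all data. In particular, $\alpha\le\gamma_m\alpha^{(m)}$.*

(b) *The constant in $\alpha\le\gamma_m\alpha^{(m)}$ is best possible. This remains so if $\alpha^{(m)}$ is replaced by the maximum over all sets of at most $m+1$ data points, consecutive or not.*

(c) *We have $\gamma_2=2$, $\gamma_3=3/2$ and $\gamma_4=8\sqrt2-10$. Moreover $\gamma_m\le1+\pi^2/m^2$, and $m^2(\gamma_m-1)\to\pi^2$.*

*Proof.* (a) For $1-m\le s\le N-1$, let $z^s$ solve (P) for the points with indices in $[s,s+m]\cap[0,N]$. Take a symmetric minimizer $\phi$ in (10), and prescribe the velocities
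$$v_j=\sum_{k=1}^{m-1}\phi_k\,\dot z^{\,j-k}(t_j),\qquad j=0,\dots,N.$$
Both $v_{i-1}$ and $v_i$ depend only on points with indices at most $i-1+m$.

A curve on $I_i$ from $p_{i-1}$ to $p_i$ satisfies
$$\big(d_i-\dot z(t_{i-1}),\ \dot z(t_i)-d_i\big)=h_i\int_0^1\big((1-r)\ddot z,\ r\ddot z\big)\,dr,$$
where $\ddot z$ is evaluated at $t_{i-1}+rh_i$. Under the bound $\|\ddot z\|\le\beta$, these pairs fill the convex compact set with support function $\beta h_iS$.

Each of $z^{i-1},\dots,z^{i-m}$ is defined on $I_i$ and has acceleration at most $\alpha^{(m)}$. So for all $a,c\in\mathbb R^n$, Lemma 2 gives
$$
\begin{aligned}
\langle a,d_i-v_{i-1}\rangle+\langle c,v_i-d_i\rangle
&=\sum_{k=1}^m\Big(\langle\phi_{k-1}a,\,d_i-\dot z^{\,i-k}(t_{i-1})\rangle+\langle\phi_kc,\,\dot z^{\,i-k}(t_i)-d_i\rangle\Big)\\
&\le\alpha^{(m)}h_i\sum_{k=1}^mS(\phi_{k-1}a,\phi_kc)\ \le\ \gamma_m\alpha^{(m)}h_i\,S(a,c).
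\end{aligned}
$$
Thus stage $i$ can be traversed from $v_{i-1}$ to $v_i$ with acceleration at most $\gamma_m\alpha^{(m)}$.

(c) The three values follow by minimizing over symmetric weights. For $m=4$ the minimizer is proportional to $(0,1,\sqrt2,1,0)$. For the weight
$$\phi_k=\frac2m\sin^2\frac{\pi k}m,\tag{12}$$
the second expression in (10) gives
$$\Gamma(\phi)-1\le\sum_k\big(\sqrt{\phi_k}-\sqrt{\phi_{k-1}}\big)^2=4\sin^2\frac\pi{2m}\le\frac{\pi^2}{m^2}.$$

For the lower bound, let $\phi$ be any weight and let $r_1,\dots,r_m$ be real. The $k$th term of the second sum in (10) is at least $r_k(\phi_k-\phi_{k-1})-r_k^2(\phi_{k-1}+\phi_k)/2$. Summing,
$$\Gamma(\phi)-1\ge\sum_{k=1}^{m-1}\phi_k\Big[r_k-r_{k+1}-\tfrac12(r_k^2+r_{k+1}^2)\Big].$$
Take $s=m^{2/3}$, $\beta=\pi/(m+1+2s)$ and $r_k=\tan\beta\,\cot((k+s)\beta)$. Then $r_k=O(1/s)$ uniformly in $k$, and $r_k-r_{k+1}=\tan^2\beta+r_kr_{k+1}$. So each bracket equals
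$$\tan^2\beta-\tfrac12(r_k-r_{k+1})^2=\tan^2\beta-O(m^{-8/3})=(1+o(1))\frac{\pi^2}{m^2}.$$

(b) Data lying on a line have the same optimal value in $\mathbb R^n$ as in $\mathbb R$, so let $n=1$. Take
$$t_j=j,\qquad p_j=(-1)^j/8,\qquad j=0,\dots,N.\tag{13}$$
Select any $m+1$ of these points. Let $\lambda\in\mathcal L_0$, relative to the selected nodes, have nodal values $\lambda_0,\dots,\lambda_m$ with $\sum|\lambda_j|=1$. Every stage now has length at least $1$ and chord slope $|d_i|\le1/4$. By (3) and (11),
$$\int\lambda\ddot z=\sum_j\lambda_j(d_{j+1}-d_j)\le\frac12,\qquad\int|\lambda|\ge\sum_iS(|\lambda_{i-1}|,-|\lambda_i|)\ge\frac{\gamma_m}2 .$$
By (4), the selected points have optimal value at most $1/\gamma_m$.

If the points are consecutive, both inequalities become equalities when $|\lambda_j|$ is a minimizing weight and the signs alternate suitably. Taking $m=N$ shows that the full data set (13) has
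$$\alpha=1/\gamma_N .\tag{14}$$
The required ratio is thus at least $\gamma_m/\gamma_N$. By (c), this tends to $\gamma_m$ as $N\to\infty$. $\square$

Since $\alpha^{(m)}\le\alpha$, parts (a) and (c) prove the upper bound in Theorem 1(c).

## 4 Examples and Lower Bounds

The first two examples use a pair of mirror-image data sets that agree in their first $m+1$ points.

**Lemma 3** *Let $N=m+1$, and let $\lambda\in\mathcal L_0$ have finitely many zeros. Let $\nu$ be a unit vector, and let $\Pi$ be the orthogonal projection onto $\nu^\perp$. If*
$$\int H_j\,\langle\nu,\hat\lambda\rangle=0,\qquad j=1,\dots,m-1,\tag{15}$$
*then*
$$\varepsilon_n(m)\ge\frac{\int_{I_1}(\|\lambda\|-\|\Pi\lambda\|)}{\int\|\lambda\|}.$$

*Proof.* Let $\ddot z=\hat\lambda$ and $z(t_0)=z(t_1)=0$. By (3) and (15), the points $z(t_0),\dots,z(t_m)$ lie in $\nu^\perp$. Let $\sigma$ be the reflection in $\nu^\perp$. The data sampled from $z$ and from $\sigma z$ both have $\alpha\le1$, and can differ only in the last point.

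An $m$-preview method therefore returns curves $y$ and $\tilde y$ for them that agree on $I_1$. Suppose that both have acceleration at most $1+\varepsilon$. By (3), and because $\lambda+\sigma\lambda=2\Pi\lambda$,
$$2\int\|\lambda\|=\int\langle\lambda,\ddot y\rangle+\int\langle\sigma\lambda,\ddot{\tilde y}\rangle\le2(1+\varepsilon)\Big(\int\|\lambda\|-\int_{I_1}(\|\lambda\|-\|\Pi\lambda\|)\Big).$$
Rearranging proves the lemma. $\square$

**Example 1 (the line).** Let $h_1=h_{m+1}=1$ and $h_i=8\cdot7^{i-2}$ for $2\le i\le m$. Let $\lambda(t_j)=(-3)^{j-1}$ for $1\le j\le m$.

For $2\le i\le m$, the function $\lambda$ changes sign a quarter of the way through stage $i$. Hence
$$\int_{I_i}H_{i-1}\hat\lambda=-(-1)^i\frac{h_i}{16},\qquad\int_{I_i}H_i\hat\lambda=-(-1)^i\frac{7h_i}{16}.$$
Together with $\int_{I_1}H_1\hat\lambda=1/2$, this verifies (15). Here $\Pi=0$, $\int_{I_1}|\lambda|=1/2$ and $\int|\lambda|\le21^m$. Lemma 3 gives
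$$\varepsilon_1(m)\ge\tfrac12\,21^{-m}\ge e^{-4m},$$
which completes the proof of Theorem 1(a).

**Example 2 (the plane).** Identify a plane in $\mathbb R^n$ with $\mathbb C$, let $\nu=\mathrm i$, and take $t_j=j$. We look for $\lambda\in\mathcal L_0$ with
$$\lambda(j)=(-1)^je^{\mathrm i\theta_j},\qquad j=1,\dots,m,$$
where the angles $\theta_j$ are small, positive and increasing.

For $2\le j\le m$ write $\theta_j=\theta_{j-1}+2\eta_j$ and $\psi_j=\theta_{j-1}+\eta_j$. On stage $j$, with $s=1-2(t-j+1)\in[-1,1]$,
$$\hat\lambda=(-1)^{j-1}e^{\mathrm i\psi_j}\frac{s-\mathrm i\tan\eta_j}{\sqrt{s^2+\tan^2\eta_j}} .$$
Define
$$P(\eta)=\int_0^1\frac{s^2\,ds}{\sqrt{s^2+\tan^2\eta}},\qquad Q(\eta)=\int_0^1\frac{\tan\eta\,ds}{\sqrt{s^2+\tan^2\eta}} .$$
For small $\eta>0$ these are continuous, with $0<P\le1/2$ and $Q(0+)=0$. Since the integrand of $Q$ increases with $\tan\eta$, and $\tan\eta\ge\eta$,
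$$Q(\eta)\ge\eta\operatorname{arsinh}(1/\eta)\ge\eta\ln(1/\eta).\tag{16}$$
This is the logarithm that appears in the closed form [7, (24)].

Writing $P_j=P(\eta_j)$ and $Q_j=Q(\eta_j)$, we obtain
$$\int_{I_j}H_{j-1}\hat\lambda=\frac{(-1)^{j-1}}2e^{\mathrm i\psi_j}(P_j-\mathrm iQ_j),\qquad\int_{I_j}H_j\hat\lambda=\frac{(-1)^j}2e^{\mathrm i\psi_j}(P_j+\mathrm iQ_j).$$
Also $\int_{I_1}H_1\hat\lambda=-e^{\mathrm i\theta_1}/2$. Taking imaginary parts turns (15) into the recursion
$$Q_j\cos\psi_j-P_j\sin\psi_j=\rho_{j-1},\qquad\rho_j=\rho_{j-1}+2P_j\sin\psi_j,\qquad j=2,\dots,m,\tag{17}$$
with $\rho_1=\sin\theta_1$.

Let $m$ be large, and put
$$L=m^{2/3},\qquad\theta_1=e^{-9L},\qquad W_j=\rho_j+\sqrt L\,\theta_j .$$
We show by induction that (17) can be solved, with $\rho_j>0$, $\eta_j>0$ and
$$W_j\le2\sqrt L\,e^{-9L}\big(1+7/\sqrt L\big)^{j-1}.\tag{18}$$
This holds for $j=1$. Since $m/\sqrt L=L$, the right side of (18) is at most $2\sqrt Le^{-2L}\le e^{-L}$ for all $j\le m$.

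Assume (18) for $j-1$, and put $\bar\eta=2(\rho_{j-1}+\theta_{j-1})/L\le e^{-L}$. As $\eta_j\downarrow0$, the left side of the first equation in (17) has a negative limit. At $\eta_j=\bar\eta$ we have $\cos\psi_j\ge3/4$, so by (16) the left side is at least
$$\tfrac34L\bar\eta-\tfrac12(\theta_{j-1}+\bar\eta)\ge\rho_{j-1}.$$
Hence there is a solution $\eta_j\in(0,\bar\eta]$. It satisfies
$$W_j-W_{j-1}\le\theta_{j-1}+(1+2\sqrt L)\,\bar\eta\le\frac7{\sqrt L}W_{j-1},$$
which proves (18) for $j$.

The resulting $\lambda$ vanishes only at $t_0$ and $t_{m+1}$, and $\int\|\lambda\|\le m$. On the first stage,
$$\int_{I_1}(\|\lambda\|-\|\Pi\lambda\|)=\tfrac12(1-\cos\theta_1)\ge\theta_1^2/5 .$$
Lemma 3 now gives, for large $m$,
$$\varepsilon_n(m)\ge\frac{e^{-18L}}{5m}\ge e^{-19m^{2/3}}.$$
This completes the proof of Theorem 1(b).

**Example 3 (no bound known).** Place the data (13), with $N=3m$, on a line in $\mathbb R^n$. Let $z$ be the output of an $m$-preview method that guarantees the factor $1+\delta$.

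On $[0,m]$, the curve $z$ agrees with the output for the same data cut off at $N=2m$. By (14),
$$\|\ddot z\|\le\frac{1+\delta}{\gamma_{2m}}\ \text{ on }[0,m],\qquad\|\ddot z\|\le\frac{1+\delta}{\gamma_{3m}}\ \text{ on }[m,3m].$$
Let $\phi$ be the weight (12) with $3m$ in place of $m$. Let $\lambda$ point along the line, with $\lambda(j)=(-1)^{j+1}\phi_j$. Then
$$\int\langle\lambda,\ddot z\rangle=\frac12,\qquad2\int\|\lambda\|=\Gamma(\phi)\le1+\frac{\pi^2}{9m^2}.$$
The fraction $\omega_m$ of $\int\|\lambda\|$ that comes from $[0,m]$ tends to
$$\omega=\int_0^{1/3}2\sin^2\pi x\,dx=\frac13-\frac{\sqrt3}{4\pi}.$$
Using Theorem 2(c), we obtain
$$1\le(1+\delta)\Big(1+\frac{\pi^2}{9m^2}\Big)\Big(\frac{\omega_m}{\gamma_{2m}}+\frac{1-\omega_m}{\gamma_{3m}}\Big)=(1+\delta)\Big(1-\frac{5\pi^2\omega+o(1)}{36m^2}\Big).$$
Since $5\pi^2\omega/36>0.26$, it follows that $\delta_n(m)\ge1/(4m^2)$ for large $m$. This completes the proof of Theorem 1. $\square$

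## 5 Discussion and Conclusion

The worst-case cost of limited preview depends on two things: whether a bound for the acceleration is known, and whether the curve is scalar. Without a known bound, the excess has order $m^{-2}$, and averaging the velocities of locally optimal curves achieves this order. With a known bound, the excess is exponentially small on the line. In the plane it is only stretched-exponentially small, and further dimensions do not change the exponent $2/3$.

The exponent has a simple source. In two or more dimensions the adjoint curve can pass close to the origin without meeting it. There, a small turn of the adjoint curve produces a transverse change of velocity that is larger by a logarithmic factor. This factor appears as the upper bound (7) and as the lower bound (16). A disturbance of size $\varepsilon$ can consequently grow as slowly as by a factor $1+O(1/\sqrt{\ln(1/\varepsilon)})$ per stage, and so can stay small for about $(\ln(1/\varepsilon))^{3/2}$ stages.

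The constants $\gamma_m$ are exact. The constants in Theorem 1 are not, and we have not shown that $m^{-2/3}\ln\varepsilon_n(m)$ or $m^2\delta_n(m)$ converges. Algorithm 1 serves to establish the rate, and we have not studied its numerical implementation. For moderate $m$, the method of Theorem 2 has the better proven guarantee. It needs only one new instance of (P), on at most $m+1$ points, and one two-point problem for each stage. The corresponding rates for higher derivatives remain open.
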